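# THE COST OF CALLING A SHARED COPY NUMBER VARIANT ONE SAMPLE AT A TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Copy number variants (CNVs) are usually called in each sample separately, and only the calls are merged. How many more samples does this require than a joint analysis of the raw intensities, and could a better caller close the gap? We answer both questions for independent Gaussian noise with known baseline and variance, when one CNV occupies one of $T$ disjoint windows and its effects are i.i.d. across samples. A caller may be any rule whose output has no more entropy than a list of $k$ windows.

For every effect distribution, every $k$ and all large $T$, we determine up to a constant factor the smallest sample size that locates the CNV. One caller, which thresholds the scan statistics and rounds their log $p$-values, attains it in all cases. When $k=o(T)$ and a Lindeberg-type condition holds, we find the exact constant, and thresholding attains that too. Letting the caller consult the calls made in other samples saves at most a factor of order $\log T$. We also find the exact constant for such callers when the effects are small compared with the calling threshold and $k\le T/\log^4T$. The main tool is a sharp nonlinear data processing inequality for Gaussian location mixtures.

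**Keywords and phrases:** copy number variation; multi-sample inference; communication constraints; data processing inequality

## 1. Introduction

A duplication or deletion of DNA shifts the mean of the array intensities over a stretch of markers. An inherited CNV does so at the same place in all its carriers, so a shift too weak to be seen in one person may be evident in a cohort. Most studies nevertheless reduce each genome to a short list of calls before any samples are compared. Song, Min and Zhang (2016) asked whether multiple sample methods have a provable advantage over this practice. We determine the size of that advantage over the best possible single sample method.

### 1.1. Statistical model

Each of $N$ independent samples gives a sequence $\mathbf Y_i$ of intensities with baseline 0 and independent $N(0,1)$ errors. The markers form $T$ disjoint windows of length $h$, which we call *loci*. At one unknown locus $\tau$, the mean of sample $i$ is shifted by $\theta_i/\sqrt h$. The effects $\theta_i$ are i.i.d. from an arbitrary distribution $G\ne\delta_0$, which may depend on $T$. Non-carriers correspond to an atom of $G$ at 0.

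Let $X_{it}$ be the sum of $\mathbf Y_i$ over locus $t$, divided by $\sqrt h$. Then $X_{it}\sim P=N(0,1)$ for $t\neq\tau$, while $X_{i\tau}\sim Q=G*P$. The likelihood ratio

$$L(x)=\frac{dQ}{dP}(x)=\int e^{\theta x-\theta^2/2}\,dG(\theta)$$

is log-convex and strictly convex, and $L(0)\le1$. Write $P_t$ for the law of the data when $\tau=t$, and $P_0$ for the law with no CNV. Unmarked expectations refer to $P$ or $P_0$.

We compare three classes of methods. All may use $G$ and a shared random seed $\omega$.

* A **pooled method** computes an estimate $\hat\tau$ from all the raw data.
* A **single sample method** computes a discrete report from $(\mathbf Y_i,\omega)$ for each $i$. It then computes $\hat\tau$ from $\omega$ and the collection $\Pi$ of reports. Both steps are arbitrary.
* An **interactive method** produces finitely many discrete reports in turn. Each depends on one sample, on $\omega$ and on the earlier reports. The last two also decide which sample is read next and when to stop, and samples may be read repeatedly. Again $\hat\tau$ is computed from $(\Pi,\omega)$.

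Without a limit on the size of the reports, the three classes would be equally powerful. For $1\le k\le T$, we require of the last two classes that the entropy under $P_0$ satisfy

$$H(\Pi\mid\omega)\le Nb,\qquad b=k\log(eT/k). \tag{1.1}$$

This holds for every caller that lists at most $k$ loci per sample on average under $P_0$. It also holds for every report with at most $e^b$ possible values, whatever they encode. Throughout, $p=k/T$.

The *power* of a method is $T^{-1}\sum_tP_t(\hat\tau=t)$. For fixed $\gamma\in(0,1)$, let $N_{\rm pool}\le N_{\rm int}\le N_{\rm single}$ be the smallest sample sizes at which the three classes reach power $\gamma$.

### 1.2. Current methods

Widely used single sample callers include CBS (Olshen et al., 2004), PennCNV (Wang et al., 2007) and SaRa (Niu and Zhang, 2012). Pooled scans were proposed by Zhang et al. (2010), Siegmund, Yakir and Zhang (2011) and Jeng, Cai and Li (2013). Their detection boundaries were studied further by Chan and Walther (2015) and Hu et al. (2023). Song, Min and Zhang (2016) compared the two approaches for fixed $T$. They showed that the power of pooled scans tends to 1 exponentially fast in $N$, whereas that of the largest individual scan statistic does not.

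The closest mathematical results concern distributed inference with $G=\delta_\Delta$. Shamir (2014), for binary data, and Braverman et al. (2016), for Gaussian data, obtained lower bounds of order $T/(b\Delta^2)$. The Gaussian argument requires a bounded likelihood ratio after truncation, and hence a small shift. Acharya et al. (2022) showed that interaction can save a logarithmic factor in sparse mean estimation. For larger shifts, Amiraz, Krauthgamer and Nadler (2022) showed that thresholding and voting need far less communication than these bounds would suggest. We know of no matching lower bound in that range, and of no exact constant for this problem in any range.

Reporting only extreme observations is an old idea. Rago, Willett and Bar-Shalom (1996) studied it for simple hypotheses under a limit on the probability of transmission. The index of the largest observation is an optimal message for estimating a small correlation (Hadar et al., 2019), and Weiss and Lancho (2026) use it for detection. Pensia, Jog and Loh (2022) study quantization for simple hypotheses.

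### 1.3. Motivations

First, the comparison of Song, Min and Zhang (2016) concerns one way of merging calls. Counting the calls made at a suitable fixed threshold is also a single sample method, and its power does converge exponentially for fixed $T$. A verdict on single sample analysis must cover every caller and every merging rule, and must track the length of the genome.

Second, a list of threshold exceedances is not obviously a good use of a small report. It discards all the moderate evidence on which pooled methods rely, and a quantized projection or a random code might retain more. We show that no such scheme improves the order of the sample size. Under a Lindeberg-type condition, none improves the constant.

Third, a caller can use a catalogue of loci nominated by other samples. We show that this recovers at most a logarithmic factor, while the gap to pooled analysis can be a power of $T$.

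Section 2 describes the procedures, Section 3 states the theorems, and Section 4 evaluates them in two examples. Proofs are in the Appendix.

## 2. Method

### 2.1. Screening a single sample

Let $\bar\Phi$ be the standard normal tail function, and put $\nu_u=\bar\Phi^{-1}(u)$. For $0<u\le1$, define

$$M_u=\min\{m\ge1:P(L>m)\le u\}.$$

*Screening at rate $u$* means calling the loci with $L(X_{it})>M_u$. This is a threshold rule, because $\{L>M_u\}$ consists of at most two half-lines, neither containing 0. Each has probability at most $u$, so for $u<1/2$,

$$L\le M_u\quad\text{on }[-\nu_u,\nu_u]. \tag{2.1}$$

If $M_u>1$, then $P(L>M_u)=u$. In all cases $M_u\le1/u$. We abbreviate $M=M_p$ and $\nu=\nu_p$.

### 2.2. Combining calls from multiple samples

Our procedures flag a set of loci and return $\hat\tau=t$ when $t$ is the only one flagged. The first procedure does not use $G$.

**Algorithm 1: Graded calls.** Let $d=\lceil\log(NT)\rceil$.

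1. In each sample, call locus $t$ if $q_{it}=\bar\Phi(|X_{it}|)\le p/10$.
2. Report with each call the sign of $X_{it}$ and the grade $\min\{d,\lfloor\log(p/(10q_{it}))\rfloor\}$.
3. At each locus, count the samples $n_{tc}$ in each of the $2d+3$ categories $c$, including "no call". With $P(c)$ the null probability of category $c$, compute
$$W_t=\sum_c n_{tc}\log\frac{n_{tc}}{NP(c)}.$$
4. Flag $t$ if $W_t>2\log(4^{d+1}T^2)$.

**Remark 1.** Under the null, a call has probability $p/5$, and its grade is a capped geometric variable with entropy below 1.05. The entropy per locus is at most $(p/5)\{\log(5e/p)+\log2+1.05\}\le p\log(e/p)$. Hence (1.1) holds.

### 2.3. Screening with a catalogue

The second procedure uses $G$ and reads each sample once. Fix $\gamma'\in(\gamma,1)$.

**Algorithm 2: Shrinking catalogue.**

1. Start with all loci in the catalogue. Let $q_n$ be the null probability that a locus is still in it just before sample $n$ is read.
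2. While $q_n\ge\log^{-2}T$, screen the catalogued loci of sample $n$ at rate $p/q_n$. Remove a locus once the likelihood ratio of its calls and non-calls is at most $1-\gamma'$.
3. Screen the remaining loci at rate $p\log^2T$ in the remaining samples. Flag a locus if the likelihood ratio from this step exceeds $T\log T$.

**Remark 2.** In any sample, a null locus is catalogued and called with probability at most $p$, so (1.1) holds. Step 2 is a sequential probability ratio test at each locus, as used for sparse recovery by Malloy and Nowak (2014).

## 3. Statistical properties

For $\ell>0$, define the convex functions

$$f(\ell)=\ell\log\ell-\ell+1,\qquad g(\ell)=\ell-1-\log\ell,\qquad f_T(\ell)=\int_1^\ell\log(u\wedge T)\,du.$$

Thus $f_T$ equals $f$ up to $T$ and is linear afterwards. Put

$$J(p)=E[f_T(L);L>M_p]=\int_0^pf_T(M_u)\,du,\qquad J^*=Ef_T(L).$$

Here $J^*$ is a truncated Kullback–Leibler divergence, and $J(p)$ is the part of it carried by the observations that pass screening. The function $J$ is concave and nondecreasing. Our first theorem says that, up to a constant, no report of the permitted size preserves more than this part.

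**Theorem 1.** *There is $T_0=T_0(\gamma)$ such that the following hold for all $T\ge T_0$, all $1\le k\le T$ and all $G\ne\delta_0$.*

*(a) With constants depending only on $\gamma$,*
$$N_{\rm single}\asymp\frac{\log T}{J(p)},\qquad N_{\rm pool}\asymp\frac{\log T}{J^*}.$$
*The first rate is attained by the reports of Algorithm 1, combined by their likelihood ratio.*

*(b) For every $A>0$ there is $C=C(A,\gamma)$ such that Algorithm 1 itself has power at least $\gamma$ whenever $C\log T/J(p)\le N\le T^A$.*

The price of single sample analysis is therefore of order $J^*/J(p)$.

For exact constants, let $T\to\infty$ and $p\to0$. We use one of two conditions.

* **(L)** For every $\epsilon>0$, $\ E[f_T(L);L>p^{-\epsilon}]=o(J(p))$.
* **(W)** $G$ is supported in $[-\mu,\mu]$, where $\mu=o(\nu)$.

Condition (L) says that the evidence comes from many calls rather than a few decisive ones. Condition (W) says that the effects are small compared with the threshold $\nu\sim\sqrt{2\log(T/k)}$. It allows any carrier proportion.

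**Theorem 2.** *Let $T\to\infty$ and $1\le k=o(T)$.*

*(a) Under (L),*
$$N_{\rm single}\sim\frac{\log T}{J(p/\gamma)},$$
*and this is attained by screening with graded calls.*

*(b) Condition (W) implies (L). Under (W), the grades are unnecessary and*
$$N_{\rm single}\sim\frac{\gamma\,T\log T}{k\,(M\log M-M+1)}.$$

**Remark 3.** The factor $\gamma$ appears because a method can spend its budget on a fraction $\gamma$ of the genome. Under (W), the best power thus grows linearly in $N$ until it reaches 1.

**Theorem 3.** *(a) In the setting of Theorem 1, $N_{\rm int}\ge c/J(p)$ for some $c=c(\gamma)>0$. Hence $N_{\rm single}/N_{\rm int}=O(\log T)$.*

*(b) If $T\to\infty$, $1\le k\le T/\log^4T$ and (W) holds, then*
$$N_{\rm int}\sim\frac{T\log\{1/(1-\gamma)\}}{k\,(M-1-\log M)}.$$
*This is attained by Algorithm 2 as $\gamma'\downarrow\gamma$, so reading samples repeatedly brings no first-order gain.*

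The lower bounds for the two constrained classes rest on the following inequality. It bounds a divergence under a mutual information constraint, a type of problem introduced by Ahlswede and Csiszár (1986).

**Proposition 1.** *Let $T$ be large, $1/T\le p\le1$ and $X\sim P$. Let $U$ be any random element with $I(X;U)\le p\log(e/p)$, and put $\ell=E[L(X)\mid U]$.*

*(a) $Ef_T(\ell)\le CJ(p)$ for an absolute constant $C$.*

*(b) Suppose that $p\to0$, $\log M=o(\log(1/p))$ and $E(L-M)_+\to0$. Then, uniformly in $U$, for $\phi=f_T$ and for $\phi=g$,*
$$E\phi(\ell)\le(1+o(1))\,E[\phi(L);L>M].$$

## 4. Examples

### 4.1. Normally distributed effects

Song, Min and Zhang (2016) consider $Q=(1-\pi)P+\pi N(\Delta,\eta^2)$ with $\eta\ge1$. Fix these parameters with $Q\ne P$, and let $k\le T^{1-c}$ for some $c>0$. A half-line of null probability $u\to0$ has $Q$-probability $u^{1/\eta^2+o(1)}$. Also, $J(p)$ is within a factor $O(\log T)$ of $Q(L>M)$. Theorems 1 and 3 give

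$$N_{\rm pool}\asymp\log T,\qquad N_{\rm single}=(T/k)^{1/\eta^2+o(1)},\qquad N_{\rm int}=(T/k)^{1/\eta^2+o(1)}.$$

Every caller, with or without a catalogue, needs exponentially more samples than a pooled analysis. The loss is greatest at $\eta=1$, as those authors observed for the maximum statistic.

If instead $G=\delta_\Delta$ with $\Delta\nu\to0$, then $M-1\sim|\Delta|\nu$. Theorems 2 and 3 supply the constants in the small-shift problem of Section 1.2:

$$N_{\rm single}\sim\frac{\gamma T\log T}{b\Delta^2},\qquad N_{\rm int}\sim\frac{T\log\{1/(1-\gamma)\}}{b\Delta^2}.$$

### 4.2. Rare and common variants

Let $G=(1-\pi)\delta_0+\pi\delta_\Delta$, with

$$\pi=T^{-\xi},\qquad\Delta=\rho\sqrt{2\log T},\qquad k=T^{1-\zeta^2},$$

where $\xi\ge0$, $\rho>0$ and $0<\zeta\le1$ are fixed. Define

$$\Xi(\zeta)=\min_{z\ge\zeta}\max\{\xi+(z-\rho)^2,\ 2\xi-2\rho^2+(z-2\rho)^2\}.$$

**Corollary 1.** *Both $N_{\rm single}$ and $N_{\rm int}$ equal $T^{\Xi(\zeta)+o(1)}$, while $N_{\rm pool}=T^{\Xi(0)+o(1)}$. The exponents agree if and only if*
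$$\zeta\le\min\Big\{2\rho,\ \max\Big(\rho,\frac{\xi+\rho^2}{2\rho}\Big)\Big\}.$$

*Proof.* For $y\ge0$, $f_T(1+y)$ is within a factor $O(\log T)$ of $y\wedge y^2$. At $x=z\sqrt{2\log T}$ with $z>\rho/2$, we have $L(x)-1=T^{2\rho z-\rho^2-\xi+o(1)}$. Laplace's method gives $J(p)=T^{-\Xi(\zeta)+o(1)}$. The restriction $z>\rho/2$ is immaterial, since both terms in the maximum decrease for $z<\rho$.

The set $\{L<1\}$ contributes at most $\pi^2\le T^{-\Xi(0)}$ to $J^*$, so $J^*=T^{-\Xi(0)+o(1)}$. Now apply Theorems 1 and 3(a). The function being minimized is strictly convex, and its minimizer is the stated bound on $\zeta$. ∎

For a common variant ($\xi\le\rho^2$), calling avoids a polynomial loss only if the threshold is, to first order, no higher than the effect. For a very rare variant ($\xi\ge3\rho^2$), the threshold may be twice the effect.

## 5. Discussion

In this model, the disadvantage of single sample analysis comes from the shortness of the reports. Thresholding already uses a report of a given size at the optimal rate, and under (L) with the optimal constant. Large gains must come from keeping more calls or from returning to the raw data.

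We assumed independent Gaussian errors, a known baseline and a fixed grid of windows. The lower bounds also hold for any larger model that contains this one, but the upper bounds are proved only for this model. The budget is an entropy under $P_0$. For our procedures, the CNV changes each report at one locus only.

Two questions remain open. Without (L), we determine $N_{\rm single}$ only up to a constant. Outside the setting of Theorem 3(b), we determine $N_{\rm int}$ only up to a factor $\log T$.

## Appendix: Proofs

Besides textbook facts, we use two published inequalities.

* **Talagrand (1996).** A law $S$ with $D=D(S\|P)$ can be coupled with $P$ so that the mean squared difference is at most $2D$.
* **Agrawal (2020).** If $W$ is $N$ times the Kullback–Leibler divergence of the empirical law of $N$ i.i.d. observations from their true law on $m$ categories, then $Ee^{sW}\le(1-s)^{-(m-1)}$ for $0\le s<1$.

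### A.1. A linear inequality for clipped likelihood ratios

For $\phi\in\{f,g\}$, write $\phi(e^y)=y^2\psi(y)/2$. Then $\psi(y)=\int_0^12se^{sy}ds$ for $f$, and $\psi(y)=\int_0^12(1-s)e^{sy}ds$ for $g$. In both cases $\psi$ is increasing, $\psi(0)=1$, and

$$\psi(y)\ge e^{y/3},\qquad\psi(y+z)\le e^z\psi(y)\qquad(y,z\ge0). \tag{A.1}$$

**Lemma 1.** *Let $\nu\to\infty$ and $0<a=o(\nu^2)$. Let $v$ be convex on $\mathbb R$ with $v\le a$ on $[-\nu,\nu]$, and suppose that $V=e^{v\wedge a}$ has $EV=1$. Then, for $\phi\in\{f,g\}$ and uniformly over laws $S$,*
$$\phi(E_SV)\le(1+o(1))\,\frac{2\phi(e^a)}{\nu^2}\,D(S\|P).$$

*Proof.* **Step 1: the shape of $V$.** Put $\beta=(a-v(0))/\nu$. Convexity gives $|\log V(x)-v(0)|\le\beta|x|$ for all $x$.

Suppose that $\beta\nu\ge2a$. Then $\log V(x)\le a-\beta(\nu-|x|)_+\le-a+2a|x|/\nu$. Since $Ee^{s|X|}\le e^{s+s^2/2}$, this gives $EV\le\exp(-a+2a/\nu+2a^2/\nu^2)<1$, a contradiction. Hence $\beta<2a/\nu$.

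From $EV=1$, Jensen's inequality and the same moment bound, we get $-\beta-\beta^2/2\le v(0)\le\beta$. Therefore

$$\beta\sim a/\nu,\qquad\beta+\beta^2=o(a),\qquad-(1+\beta)\beta(|x|+1)\le\log V(x)\le\beta(|x|+1). \tag{A.2}$$

Let $\kappa=\beta^2\psi(a)\sim2\phi(e^a)/\nu^2$. We have $\log V\le a$, and eventually $(1+\beta)^2\le e^{a/3}\le\psi(a)$. Thus

$$\phi(V(x))\le\kappa(|x|+1)^2/2. \tag{A.3}$$

Fix $\epsilon\in(0,1/4)$, and let $D=D(S\|P)<\infty$. It suffices to show that eventually $\phi(E_SV)\le(1+O(\epsilon))\kappa D$.

**Step 2: large divergence.** By Jensen's inequality, (A.3) and Talagrand's inequality,
$$\phi(E_SV)\le\kappa(\sqrt{2D}+2)^2/2.$$
This is at most $(1+\epsilon)^2\kappa D$ if $D\ge D_0=2/\epsilon^2$. From now on, assume $D<D_0$.

**Step 3: mass moved far into the tails.** Let $s=dS/dP$ and $K(x)=e^{(1-\epsilon)x^2/2}$. For a large constant $r=r(\epsilon)$, put
$$B=\{x:|x|>r,\ s(x)>K(x)\}.$$
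On $B$ we have $f(s)\ge1+(1-2\epsilon)s(|x|+1)^2/2$. As $D=\int f(s)\,dP<D_0$, it follows that $m=S(B^c)\ge1/2$ if $r$ is large.

Let $\tilde S=S(\cdot\mid B^c)$ and $\tilde D=D(\tilde S\|P)$. Using $\int f(s1_{B^c})\,dP=m\tilde D+f(m)$, $f(0)=1$ and (A.3), we obtain

$$D\ge m\tilde D+\frac{1-2\epsilon}{\kappa}\int_B\phi(V)\,dS.$$

By convexity,

$$\phi(E_SV)\le m\,\phi(E_{\tilde S}V)+\int_B\phi(V)\,dS.$$

So it is enough to prove the bound for $\tilde S$. We may therefore assume that $D\le2D_0$ and that $s\le2K$ outside $[-r,r]$.

**Step 4: the remaining laws.** Let $V_1(x)=V(\bar x)$, where $\bar x$ is the point of $[-r,r]$ nearest to $x$, and let $V_2=V-V_1$. By convexity, the slopes of $v$ on $[-r,r]$ are at most $\beta(\nu+r)/(\nu-r)$ in absolute value. By (A.2), $V_1$ is then Lipschitz with constant $(1+o(1))\beta e^{o(a)}$. Talagrand's inequality gives

$$|E_SV_1-EV_1|\le(1+o(1))\beta e^{o(a)}\sqrt{2D}.$$

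Next, $|V_2(x)|\le2\beta|x|e^{\beta(|x|+1)}1\{|x|>r\}$ and $(s-1)^2\le2(s\vee1)f(s)$. By the Cauchy–Schwarz inequality and $2\beta|x|\le\epsilon x^2/4+4\beta^2/\epsilon$,

$$|E_SV_2-EV_2|^2\le4D\int KV_2^2\,dP\le16D\beta^2e^{2\beta+4\beta^2/\epsilon}\int_{|x|>r}x^2e^{-\epsilon x^2/4}dx.$$

For large $r$, this is at most $2\epsilon^2D\beta^2e^{o(a)}$. Thus $\ell=E_SV$ satisfies
$$(\ell-1)^2/2\le(1+\epsilon+o(1))^2\beta^2e^{o(a)}D.$$

Moreover, $\ell\ge\exp(E_S\log V)\ge e^{-o(a)}$, by (A.2) and $E_S|X|\le1+2\sqrt{D_0}$. Since $\phi(\ell)\le\frac12(\ell-1)^2(1\vee\ell^{-2})$ and $\kappa\ge\beta^2e^{a/3}$, we conclude that $\phi(\ell)\le(1+\epsilon+o(1))^2\kappa D$. ∎

### A.2. Proof of Proposition 1

Let $\phi\in\{f_T,g\}$ and $J_\phi=E[\phi(L);L>M]$. Put

$$\sigma=E(L-M)_+,\qquad V=\frac{L\wedge M}{1-\sigma},\qquad e^a=\frac M{1-\sigma}.$$

Here $0<\sigma<1$, because $L$ is positive and unbounded. Write $\ell=(1-\sigma)\ell_1+\ell_2$, where $\ell_1=E[V\mid U]$ and $\ell_2=E[(L-M)_+\mid U]$.

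Since $(1-\sigma)\ell_1\le M$, convexity gives
$$\phi(\ell)\le\phi((1-\sigma)\ell_1)+\phi(M+\ell_2)-\phi(M).$$
Applying Jensen's inequality to the middle term yields

$$E\phi(\ell)\le E\phi((1-\sigma)\ell_1)+J_\phi-p\phi(M). \tag{A.4}$$

As $M\le T$, we may replace $f_T$ by $f$ in the first term on the right. Because $E\ell_1=1$, that term equals

$$f(1-\sigma)+(1-\sigma)Ef(\ell_1)\qquad\text{or}\qquad g(1-\sigma)+Eg(\ell_1), \tag{A.5}$$

respectively.

We have $\int_0^p(M_u-1)\,du\ge\sigma$, and $f_T(x)\ge g(x)\ge(x-1)^2/(2x)$ for $x\ge1$. Another application of Jensen's inequality gives

$$J_\phi\ge p\,\phi(1+\sigma/p)\ge\frac{\sigma^2}{2(p+\sigma)}. \tag{A.6}$$

**Part (b).** Let $\phi_0$ be $f$ or $g$ according as $\phi$ is $f_T$ or $g$. By (2.1), Lemma 1 applies to $V$. Apply it to the conditional law of $X$ given $U$, and average over $U$. Since $\nu^2/2\sim\log(e/p)$,

$$E\phi_0(\ell_1)\le(1+o(1))\,p\,\phi_0(e^a).$$

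Write $a=y+z$ with $y=\log M$ and $z=-\log(1-\sigma)\sim\sigma$. Use (A.1), treating $z\le\epsilon y$ and $z>\epsilon y$ separately. This gives
$$\phi_0(e^a)\le(1+\epsilon+o(1))^2\phi(M)+O(\sigma^2/\epsilon^2).$$
Also $\phi_0(1-\sigma)=O(\sigma^2)$, and $\sigma^2=o(J_\phi)$ by (A.6). Since $p\phi(M)\le J_\phi$, the claim follows from (A.4) and (A.5) on letting $\epsilon\to0$.

**Part (a).** For a law $S$ with density $s$, Jensen's inequality under the probability measure $V\,dP$ gives $f(E_SV)\le\int f(s)V\,dP\le e^aD(S\|P)$. Moreover, $f(1-\sigma)\le\sigma^2\le4J(p)$ by (A.6). Hence

$$Ef_T(\ell)\le5J(p)+Mp\log(e/p). \tag{A.7}$$

Suppose that $Ef_T(\ell)/J(p)\to\infty$ along some sequence with $p\to0$. By part (b), along a subsequence either $\log M\ge c\log(1/p)$ or $\sigma\ge c$, for some $c>0$.

* In the first case, $Mp\log(e/p)=O(pf(M))=O(J(p))$.
* In the second case, $Mp\le1$, while $J(p)\ge pf(c/p)\gtrsim\log(1/p)$ by (A.6).

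Both contradict (A.7). So (a) holds for all $p\le p_0$, where $p_0>0$ is an absolute constant.

For $p>p_0$, reveal $U$ with probability $p_0$ and reveal nothing otherwise. The mutual information becomes at most $p_0$, and $Ef_T(\ell)$ is multiplied by $p_0$. Hence $p_0Ef_T(\ell)\le CJ(p_0)\le CJ(p)$. ∎

### A.3. The likelihood ratio of the reports

The next lemma is the standard rectangle and direct-sum argument; see Bar-Yossef et al. (2004) and Braverman et al. (2016).

**Lemma 2.** *For an interactive method satisfying (1.1), the likelihood ratio of $(\Pi,\omega)$ under $P_t$ against $P_0$ is*
$$\Lambda_t=\prod_{i=1}^N\ell_{it},\qquad\ell_{it}=E[L(X_{it})\mid\Pi,\omega].$$
*Moreover, under $P_0$,*
$$\frac1{NT}\sum_{i,t}I(X_{it};\Pi\mid\omega)\le p\log(e/p).$$

*Proof.* Given $\omega$, the data sets producing a given value of $\Pi$ form a product set $A_1\times\dots\times A_N$. The likelihood ratio is therefore $\prod_iP_t(A_i)/P_0(A_i)$, and the $i$th factor is $\ell_{it}$. Since the $X_{it}$ are independent, the sum of the mutual informations is at most $H(\Pi\mid\omega)$. ∎

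Choose $(i,t)$ uniformly at random, and apply Proposition 1(a) to $X=X_{it}$ and $U=(i,t,\Pi,\omega)$. This gives

$$\frac1T\sum_{i,t}Ef_T(\ell_{it})\le CNJ(p). \tag{A.8}$$

Since $\sum_tP_0(\hat\tau=t)\le1$, for every $x>0$ we also have

$$\text{power}\le\frac xT+\frac1T\sum_tP_t(\Lambda_t>x). \tag{A.9}$$

For a single sample method, $\ell_{1t},\dots,\ell_{Nt}$ are independent given $\omega$, under both $P_0$ and $P_t$.

### A.4. Proof of Theorem 1

Following Pensia, Jog and Loh (2024), we use a skewed Hellinger divergence. Let $\lambda=1/\log T$ and
$$\chi(\ell)=(1-\lambda)\ell+\lambda-\ell^{1-\lambda}.$$
Then

$$\lambda f_T/4\le\chi\le2\lambda f_T. \tag{A.10}$$

For $\ell\ge1$, this follows by comparing first derivatives. For $\ell\le1$, integrate $\lambda/(2\ell)\le\chi''(\ell)\le\lambda\ell^{-3/2}$ twice, and use $(1-\sqrt\ell)^2\le f_T(\ell)$, which holds for all $\ell$.

**Lower bounds.** For a single sample method, conditionally on $\omega$,
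$$E\chi(\Lambda_t)=1-\prod_i\{1-E\chi(\ell_{it})\}\le\sum_iE\chi(\ell_{it}).$$
For large $T$ and $\Lambda>\sqrt T$, we have $\chi(\Lambda)\ge\Lambda/4$. Hence $P_t(\Lambda_t>\sqrt T)\le4E\chi(\Lambda_t)$. By (A.8)–(A.10), the power is at most
$$T^{-1/2}+8CNJ(p)/\log T.$$
This proves the lower bound on $N_{\rm single}$. Taking $\ell_{it}=L(X_{it})$ proves the one on $N_{\rm pool}$.

**Upper bounds.** Suppose each $X_{it}$ is reduced by the same rule to a statistic with likelihood ratio $\ell$. Then $E_t\Lambda_t^{-\lambda}=(1-E\chi(\ell))^N$, so

$$P_t(\log\Lambda_t\le x)\le\exp\Big\{\frac{x-NEf_T(\ell)/4}{\log T}\Big\}. \tag{A.11}$$

Flag $t$ if $\Lambda_t>T\log T$. By Markov's inequality, some null locus is flagged with probability at most $1/\log T$. Thus the power is at least $\gamma$ once $NEf_T(\ell)\ge C(\gamma)\log T$. Taking $\ell=L$ gives the bound on $N_{\rm pool}$. Rounding $N$ up is harmless, since $J(p)\le J^*\le1+\log T$.

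Now let $\ell$ be the likelihood ratio of the categories in Algorithm 1. On either side of 0, let $C_0,\dots,C_d$ be the cells of the grades, and let $\ell_j$ be the value of $\ell$ on $C_j$. Once $L$ exceeds 1, it increases away from 0. Also, $P(C_{j+1})\ge P(C_j)/e$. Hence

$$E[f_T(L\vee1);C_j]\le e\,P(C_{j+1})f_T(\ell_{j+1}),\qquad j<d. \tag{A.12}$$

For the last cell, the inequalities $f_T(x\vee1)\le x\log T\le f_T(x)+T$ give
$$E[f_T(L\vee1);C_d]\le P(C_d)\{f_T(\ell_d)+T\}.$$
Sum over the cells, and use (2.1) and the concavity of $J$:

$$J(p)/10\le J(p/10)\le(e+1)Ef_T(\ell)+1/N.$$

This completes (a).

For (b), Agrawal's inequality with $s=1/2$ shows that each null locus is flagged with probability at most $T^{-2}$. The statistic $W_t$ is the log likelihood ratio maximized over all multinomial alternatives, so $W_t\ge\log\Lambda_t$. When $N\le T^A$, the threshold is $O_A(\log T)$, and (A.11) applies. ∎

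### A.5. Proof of Theorem 2

Under (L), eventually $M\le p^{-\epsilon}$ for each $\epsilon>0$. Also $J(p)\le pf(p^{-1/2})+o(J(p))$, so $J(p)\to0$. By concavity and (A.6), the hypotheses of Proposition 1(b) then hold with $cp$ in place of $p$, for every fixed $c\ge1$.

**Lemma 3.** *Assume (L) and $N=O(\log T/J(p))$. Let $U_i$ be obtained from independent observations $X_i$ through independent channels. Put $\ell_i=E[L(X_i)\mid U_i]$ and $\Sigma=\sum_iEf_T(\ell_i)$. When the $X_i$ have law $Q$, uniformly over the channels,*
$$\sum_i\log\ell_i=\Sigma+o_P(\Sigma+\log T).$$

*Proof.* Fix $\epsilon\in(0,1/2)$. Put $y=\log(2T^\epsilon)$ and $Z_i=(\log\ell_i)\wedge y$. Since $T^\epsilon\ge p^{-\epsilon}$, condition (L) gives
$$\varrho:=E[L;L>T^\epsilon]=o(J(p)/\log T)=o(1/N).$$
By Jensen's inequality,
$$Q(\ell_i>e^y)\le2E(\ell_i-T^\epsilon)_+\le2\varrho.$$
So with probability tending to 1, $Z_i=\log\ell_i$ for all $i$.

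We have $E_QZ_i=E[\ell_iZ_i-\ell_i+1]$. The integrand equals $f_T(\ell_i)$ when $\ell_i\le e^y$, and otherwise differs from it by at most $\ell_i\log T$. Hence $\sum_iE_QZ_i=\Sigma+o(\log T)$.

Finally, $\ell_iZ_i^2\le Cyf_T(\ell_i)$, so $\sum_iZ_i$ has variance $O(\epsilon\Sigma\log T)$. Apply Chebyshev's inequality and let $\epsilon\to0$. ∎

**Lower bound in (a).** Fix $0<\gamma'<\gamma$ and $\epsilon>0$. Put $p'=p/\gamma'$, and suppose that $N\le(1-2\epsilon)\log T/J(p')$.

Call a pair $(\omega,t)$ *rich* if, for that value of the seed,
$$N^{-1}\sum_iI(X_{it};\Pi)>p'\log(e/p').$$
By Lemma 2 and Markov's inequality, a random pair with $t$ uniform is rich with probability at most $\gamma'+o(1)$.

For any other pair, apply Proposition 1(b) with $i$ chosen uniformly. Conditionally on $\omega$, this gives
$$\sum_iEf_T(\ell_{it})\le(1+o(1))NJ(p').$$
By Lemma 3, $P_t(\Lambda_t>T^{1-\epsilon}\mid\omega)\to0$ uniformly over such pairs. By (A.9), the power is at most $\gamma'+o(1)<\gamma$. Since $J(p')\le(\gamma/\gamma')J(p/\gamma)$, we may let $\gamma'\uparrow\gamma$ and $\epsilon\to0$.

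**Upper bound in (a).** Fix $\gamma<\gamma'<\gamma''<1$ and $\epsilon>0$. Choose $\lceil\gamma'T\rceil$ loci using $\omega$, and screen them at rate $p''=p/\gamma''$ in every sample. Cut each half-line of $\{L>M_{p''}\}$ into consecutive cells whose null probabilities decrease by the factor $e^{-\epsilon}$. Report the cell of each call.

The entropy per chosen locus is at most $p''\log(e/p'')+O_\epsilon(p'')$, so (1.1) eventually holds. As in (A.12), $Ef_T(\ell)\ge e^{-\epsilon}J(p'')$.

Take $N=\lceil e^{2\epsilon}\log T/J(p'')\rceil$, and flag $t$ if $\Lambda_t>T\log T$. By Lemma 3, the power is $\gamma'-o(1)$. Let $\gamma''\downarrow\gamma$ and $\epsilon\to0$.

For part (b), we need the following lemma.

**Lemma 4.** *Under (W), for $\phi\in\{f_T,g\}$ and uniformly in $0<u\le\sqrt p$, we have $M_u>1$ and*
$$\phi(M_u)=\phi(M)\exp\{o(1)(1+|\log(u/p)|)\}.$$

*Proof.* We may assume $\mu\ge1$. Let $L_e$ and $L_o$ be the even and odd parts of $L-1$. Put
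$$m(x)=\max\{L(x),L(-x)\}-1=L_e(x)+|L_o(x)|,$$
$$R(x)=\int e^{-\theta^2/2}(\cosh\theta x-1)\,dG(\theta).$$
For $x\ge2\mu$ and $|\theta|\le\mu$, we have $e^{\theta^2/2}-1\le(\cosh\theta x-1)/2$. Hence $L_e\ge R/2>0$ on $[2\mu,\infty)$.

We use the inequalities
$$y\sinh y\le(2+|y|)(\cosh y-1),\qquad|y\cosh y-\sinh y|\le|y|(\cosh y-1).$$
They give $0\le L_e'\le(2/x+\mu)R$ and $|L_o'|\le|L_o|/x+\mu R$. So $\log m$ is $6\mu$-Lipschitz on $[2\mu,\infty)$.

By (2.1) and convexity, $m(\nu_u)\le M_u-1\le m(\nu_{u/2})$. For $u\le\sqrt p$, eventually $\nu_u\ge\nu/2\ge2\mu$ and $|d\nu_u/d\log u|\le1/\nu_u$. Therefore

$$\Big|\log\frac{M_u-1}{M-1}\Big|\le\frac{12\mu}{\nu}\{\log2+|\log(u/p)|\}.$$

Finally, $\phi''$ is nonincreasing, so $\phi(1+y)\le\phi(1+cy)\le c^2\phi(1+y)$ for $c\ge1$ and $y\ge0$. ∎

**Part (b).** Lemma 4 and dominated convergence give

$$\int_0^{cp}\phi(M_u)\,du\sim cp\,\phi(M)\qquad\text{for every fixed }c>0. \tag{A.13}$$

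Since $L(x)\le e^{\mu|x|}$, we also have $\log M_{cp}=o(\nu^2)$. So for every $c>0$, eventually
$$E[f_T(L);L>p^{-\epsilon}]\le J(cp)\sim cJ(p).$$
This proves (L), and (A.13) gives $J(p/\gamma)\sim pf(M)/\gamma$. Ungraded calls have $Ef_T(\ell)\ge p''f_T(M_{p''})\sim J(p'')$, so they suffice in the upper bound. ∎

### A.6. Proof of Theorem 3

**Part (a).** The following argument plays the role of the cut-and-paste inequality of Jayram (2009). Fix $t$. Let $\Sigma_t=\sum_iEf_T(\ell_{it})$ and $\tilde\Lambda=\prod_i(1+\ell_{it})/2$. By Lemma 2, $\tilde\Lambda$ is the likelihood ratio of the same method's reports when $Q$ is replaced by $(P+Q)/2$. Moreover,

$$\Lambda_t=\tilde\Lambda^2\prod_i(1-w_i),\qquad w_i=\Big(\frac{\ell_{it}-1}{\ell_{it}+1}\Big)^2\le2f_T(\ell_{it}).$$

Thus $(1-\Lambda_t)_+\le2(1-\tilde\Lambda)_++\sum_iw_i$.

Since $g((1+\ell)/2)\le(1-\sqrt\ell)^2\le f_T(\ell)$, we have $-E\log\tilde\Lambda\le\Sigma_t$. Pinsker's inequality now gives

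$$P_t(\hat\tau=t)-P_0(\hat\tau=t)\le E(1-\Lambda_t)_+\le\sqrt{2\Sigma_t}+2\Sigma_t.$$

Average over $t$ and use (A.8). Power $\gamma$ then forces $NJ(p)\ge c(\gamma)$.

**Lower bound in (b).** By Lemma 2, Proposition 1(b) with $\phi=g$, and (A.13),

$$\frac1T\sum_tE[-\log\Lambda_t]=\frac1T\sum_{i,t}Eg(\ell_{it})\le(1+o(1))Np\,g(M).$$

For uniform $t$, the event $\{\hat\tau=t\}$ has probability at most $1/T$ under $P_0$, and at least $\gamma$ under $P_t$. By data processing, the left side is at least $\log\{1/(1-\gamma)\}-o(1)$.

**Upper bound in (b).** Consider step 2 of Algorithm 2. Let $\Lambda$ be the running likelihood ratio of a locus, frozen when the locus is removed. At the true locus, $1/\Lambda$ is a positive martingale with mean 1. So the true locus is removed with probability at most $1-\gamma'$.

All screening rates are at most $p\log^2T\le\sqrt p$. By (W), a call therefore has $Q$-probability $o(1)$, and a non-call multiplies $\Lambda$ by at least $1-o(1)$. Hence $\Lambda$ never falls below a number $\Lambda_{\min}=1-\gamma'-o(1)$.

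Under the null, sample $n$ decreases $E\log\Lambda$ by at least
$$q_n\cdot(p/q_n)\,g(M_{p/q_n})=p\,g(M_{p/q_n}).$$
By Jensen's inequality and $E\Lambda=1$, the total decrease from sample $n$ onward is at most
$$E[\log(\Lambda/\Lambda_{\min});\text{ catalogued before sample }n]\le q_n\log\frac1{q_n\Lambda_{\min}}.$$

Fix a large $j_0$. Together with Lemma 4, these two bounds show the following.

* At most $(1+o(1))\log\{1/(1-\gamma')\}/(pg(M))$ samples have $q_n\ge2^{-j_0}$.
* For $j\ge j_0$, at most $C(j+1)2^{-3j/4}/(pg(M))$ samples in step 2 have $2^{-j-1}\le q_n<2^{-j}$.

Sum over $j$ and let $j_0\to\infty$. Step 2 uses at most $(1+o(1))\log\{1/(1-\gamma')\}/(pg(M))$ samples.

In step 3, Lemma 4 gives $Ef_T(\ell)\ge c(\log T)^{3/2}pg(M)$. By (A.11), $\lceil(\log T)^{-1/4}/(pg(M))\rceil$ further samples flag the true locus, if it remains, with probability tending to 1. This number is negligible, because $pg(M)\to0$. Some null locus is flagged with probability at most $1/\log T$. The power is therefore at least $\gamma'-o(1)$, and we let $\gamma'\downarrow\gamma$. ∎
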